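# Calibrated Single-Queried Gradient with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sornwanee (2026) showed that one query to a combinatorial oracle yields a continuous, unbiased estimator of its multilinear extension whose pathwise gradient is also unbiased. That construction is limited to product Bernoulli laws. We show that it never queries from the target law and that its second moments grow exponentially with the dimension $d$. We give a single-queried estimator that has the same unbiasedness properties, applies to every smooth positive family on a finite set, and queries from the target law. On the hypercube, the worst-case second moment of its value is $1+\varepsilon$, and that of its gradient is $(1+\varepsilon)^2d/(2\varepsilon)$. For large $d$, no single-queried estimator with continuous, weakly differentiable paths improves this trade-off by more than a factor $2+o(1)$. As $\varepsilon\to0$, the leading constant is optimal.

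## 1. Introduction

Suppose that an objective $Q:\{0,1\}^d\to\mathbb R$ is available only through an oracle that evaluates one point at a time. Let $p_x$ be the product Bernoulli law with mean $x\in(0,1)^d$. Gradient methods can be applied to the multilinear extension
$$v(x;Q)=\sum_y p_x(y)Q(y),$$
provided that its gradient can be estimated with few queries.

The main theorem of Sornwanee (2026, Theorem 3.9) constructs a random function $V(x)$ that costs one query per point and satisfies
$$\mathbb E V(x)=v(x),\qquad \mathbb E\nabla V(x)=\nabla v(x).$$
Its gradient is called the Easy Stochastic Gradient (ESG). Once the random seed is fixed, $V$ is a continuous function of $x$. One therefore obtains an ordinary sample objective, whose values and gradients at different points are consistent with each other.

That theorem gives no variance bound and covers only independent bits. We strengthen it with the **Race Stochastic Gradient (RSG)**. For $\varepsilon\in(0,1]$, put
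$$\lambda=\frac{1-\varepsilon}{2\varepsilon},\qquad \phi_\varepsilon(t)=(1+\lambda)\int_0^te^{-\lambda u}\,du,\qquad C_\varepsilon=\frac{(1+\varepsilon)^2}{4\varepsilon}.$$
In particular, $\phi_1(t)=t$ and $C_1=1$.

> **Algorithm 1: Race Stochastic Gradient at one state**
>
> **Input:** state $x$, oracle $Q$, parameter $\varepsilon$.
> 1. Sample $K,K'\sim p_x$ and $\Delta\sim\mathrm{Exp}(1)$ independently.
> 2. Query $q\gets Q(K)$. The point $K'$ is not queried.
> 3. Return the value $q\,\phi_\varepsilon(\Delta)$ and the gradient $q\,\phi_\varepsilon'(\Delta)\,[\nabla\log p_x(K)-\nabla\log p_x(K')]$.

Theorem 3.4 shows that these outputs are distributed as the value and gradient of a single locally Lipschitz random function, defined for all $x$ at once. In the table below, $M_0$ and $M_1$ are the second moments of the value and of the normalized gradient. Both are taken in the worst case over $|Q|\le1$ and $x\in[\frac14,\frac34]^d$.

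| Estimator | Families | Queries from $p_x$ | $M_0$ | $M_1$ |
|---|---|---|---|---|
| ESG, any fixed design | product Bernoulli | no | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| ESG, design tuned to $d$ | product Bernoulli | no | $>1$ | $\Omega(d^2)$ |
| RSG, $\varepsilon=1$ | general | yes | $2$ | $2d$ |
| RSG | general | yes | $1+\varepsilon$ | $2C_\varepsilon d$ |

Theorem 4.3 gives the converse. Every single-queried estimator with continuous, weakly differentiable paths and $M_0\le1+\varepsilon$ has $M_1\ge(1-o(1))C_\varepsilon d$ as $d\to\infty$. If also $\varepsilon\to0$, the bound rises to $(1-o(1))\,2C_\varepsilon d$, which RSG attains.

**Why coordinatewise weights fail.** Continuity forces the weight on $Q(K)$ to vanish wherever the query $K$ changes. ESG enforces this with one random factor per coordinate, and the second moments of the factors multiply. Keeping each factor close to $1$ avoids exponential growth, but each factor must then drop to zero steeply, which costs order $d^2$. RSG uses one weight for the whole configuration, determined by the margin by which $K$ wins a race among all configurations.

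## 2. Related Work

### 2.1 Score functions and surrogate objectives

REINFORCE (Williams, 1992) returns $Q(K)\nabla\log p_x(K)$ with $K\sim p_x$. DiCE (Foerster et al., 2018) obtains an unbiased value and gradient from one expression by using a stop-gradient operation. Its gradient is not the derivative of its value as a function of $x$. Importance sampling from a fixed proposal does give a smooth sample objective (Rubinstein and Shapiro, 1993), but its second moment grows exponentially away from the proposal.

RSG does not reduce the variance of REINFORCE at a single point: its conditional mean given $K$ is REINFORCE. Our results measure the additional cost of being the gradient of a continuous unbiased objective.

### 2.2 Pathwise gradients for discrete variables

Gumbel-Softmax (Jang et al., 2017; Maddison et al., 2017) evaluates the objective at relaxed points and is biased. He and Wu (2026) keep discrete samples and are exact on polynomials of a prescribed degree, using derivatives of the objective. The closest work is Sornwanee (2026), from which we take the oracle model and the principle that the weight should vanish when the query changes.

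### 2.3 Couplings and Gaussian partitions

The Poisson race is a standard coupling (Maddison et al., 2014; Li and El Gamal, 2018). Vukojevic et al. (2026) use the gap between the two best Gumbel scores to analyze shared noise in evolution strategies. Weights that vanish near the boundary of a random partition appear in Lee and Naor (2005). The advantage of a non-product partition is analogous to that of the spherical cubes of Kindler et al. (2008).

Our lower bound converts variance and gradient energy into perimeter by the device of Modica and Mortola (1977). Its sharp constant comes from the Gaussian multi-bubble theorem of Milman and Neeman (2022). Novaga and Song (2026) combine that theorem with a coupling argument to bound the perimeter of tilings, and Lemma B.1 is a version of the same argument. Our cells leave part of the space uncovered. We handle this with semigroup identities of Bakry and Ledoux (1996) and the exponential-clock rounding of Buchbinder et al. (2013).

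## 3. Stochastic Gradient

Let $\mathcal Y$ be finite and let $\mathcal X\subseteq\mathbb R^d$ be open. Let $(p_x)_{x\in\mathcal X}$ be probability laws on $\mathcal Y$, with each $p_x(y)$ positive and continuously differentiable in $x$. Define $v(x;Q)$ as above, and write
$$s_x(y)=\nabla\log p_x(y),\qquad F(x)=\mathbb E_{p_x}[s_xs_x^\top].$$
The seed $\omega$ has a law that depends on neither $x$ nor $Q$. All random functions are jointly measurable. The first definition collects the notions of Sornwanee (2026).

**Definition 3.1.** A *single-queried evaluation* is a random function $V(x;Q)$ such that, for every $x$ and $Q$,
$$V(x;Q)=f_{\mathrm v}\big(x,\omega,Q(K(x;\omega))\big)\ \text{ a.s.},\qquad \mathbb EV(x;Q)=v(x;Q),$$
where $f_{\mathrm v}$ and the *key* $K$ do not depend on $Q$. It is *gradientable* if, for every $x$ and $Q$, the gradient $\nabla V(x;Q)$ exists almost surely and has mean $\nabla v(x;Q)$. It is *calibrated* if $K(x)\sim p_x$ for every $x$.

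**Definition 3.2.** A gradientable evaluation is *regular* if, for every $Q$, the path $x\mapsto V(x;Q)$ is almost surely continuous with a locally integrable distributional gradient.

Locally Lipschitz paths meet this condition. So do the paths of ESG, which are sums of products of locally absolutely continuous functions of single coordinates.

For the Bernoulli family we use the norm $\|a\|_x^2=\sum_ix_i(1-x_i)a_i^2$, and we set
$$M_0(x)=\sup_{|Q|\le1}\mathbb E\,V(x;Q)^2,\qquad M_1(x)=\sup_{|Q|\le1}\mathbb E\,\|\nabla V(x;Q)\|_x^2.$$
For comparison, plain Monte Carlo has worst-case second moment $1$. REINFORCE has worst-case second moment $d$ in this norm, at every $x$.

**Remark 3.3 (Continuity is the real constraint).** Generate $K(x)\sim p_x$ by thresholding uniform variables. Let $U$ be another uniform variable, let $\{\cdot\}$ denote the fractional part, and let $\kappa>0$. Then
$$V=Q(K)\Big[1+\kappa\Big(\big\{\kappa^{-1}\log p_x(K)+U\big\}-\tfrac12\Big)\Big]$$
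is unbiased. At each fixed $x$, its gradient is almost surely REINFORCE. Thus Definition 3.1 alone allows $M_0=1+\kappa^2/12$ and $M_1=d$. These paths jump, and their gradients do not integrate to their increments. Definition 3.2 excludes this behavior.

### 3.1 Race Stochastic Gradient

For each $y\in\mathcal Y$, let $T_{y,1}<T_{y,2}<\cdots$ be the points of an independent unit-rate Poisson process. These points form the seed. At state $x$, the clock $(y,j)$ rings at time $T_{y,j}/p_x(y)$.

Let $S_1(x)\le S_2(x)$ be the first two ringing times. Let $K(x)$ and $K'(x)$ be their labels, with ties broken in a fixed order. The two labels may coincide. Define
$$\Delta(x)=\log\frac{S_2(x)}{S_1(x)},\qquad V(x;Q)=Q(K(x))\,\phi_\varepsilon(\Delta(x)).\tag{1}$$

**Theorem 3.4.** *For every family as above and every $\varepsilon\in(0,1]$, the function (1) is a calibrated, gradientable, single-queried evaluation with locally Lipschitz paths. At each $x$, the pair $(V,\nabla V)$ has the law of the output of Algorithm 1. For every $Q$,*
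$$\mathbb EV^2=(1+\varepsilon)\,\mathbb E_{p_x}[Q^2],$$
$$\mathbb E[\nabla V\nabla V^\top]=C_\varepsilon\Big(\mathbb E_{p_x}[Q^2s_xs_x^\top]+\mathbb E_{p_x}[Q^2]\,F(x)\Big).\tag{2}$$
*In particular, for the Bernoulli family, $M_0(x)=1+\varepsilon$ and $M_1(x)=2C_\varepsilon d$ at every $x\in(0,1)^d$.*

The proof is in Appendix A.1. The full seed never has to be generated. On the hypercube, Algorithm 1 takes $O(d)$ operations, and Section 5 shows how to evaluate the same path at further points.

### 3.2 Examples

**Example 3.5 (Dependent variables).** Theorem 3.4 covers autoregressive laws on strings and Plackett–Luce laws on permutations. It also covers $p_x(y)\propto e^{H_x(y)}$. In that case, the output for $\varepsilon=1$ is
$$V=Q(K)\,\Delta,\qquad \nabla V=Q(K)\,[\nabla H_x(K)-\nabla H_x(K')].$$
Given a sampler, Algorithm 1 does not need the normalizing constant.

**Example 3.6 (One bit).** Let $d=1$, let $U$ be uniform, and put $K=\mathbf 1_{U<x}$. Set $\Delta=\log(x/U)$ if $K=1$, and $\Delta=\log\frac{1-x}{1-U}$ otherwise. Then $\Delta\sim\mathrm{Exp}(1)$ is independent of $K$, and it vanishes where $K$ changes. Hence $Q(K)\Delta$ is a regular calibrated evaluation whose derivative is exactly REINFORCE. This corrects Remark 3.7 of Sornwanee (2026), which excludes such a representation.

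**Example 3.7 (A seed of $d$ uniform variables).** Apply Example 3.6 independently in each coordinate, and put $V=Q(K)\prod_i\phi_{1/d}(\Delta_i)$. By the moment identities (3) in Appendix A.1, this evaluation is regular and calibrated, with
$$M_0=(1+1/d)^d\le e,\qquad M_1=\tfrac14d^2(1+1/d)^{d+1}\le d^2.$$

## 4. Calibration and Variance

This section concerns the Bernoulli family. Its proofs are in Appendices A.2 and A.3.

### 4.1 Limits of the Easy Stochastic Gradient

ESG is built from a *good tuple* $(f,\hat\sigma,\sigma)$. Here $\sigma$ is a symmetric law. The symmetric distribution function $\hat\sigma$ is supported on an interval and has positive derivative in its interior. The function $f$ is absolutely continuous and vanishes on $(-\infty,0]$.

Put $Z(t)=\hat\sigma^{-1}(t)+\xi$ with $\xi\sim\sigma$. The tuple must satisfy $\mathbb Ef(Z(t))=t$ for all $t\in(0,1)$. Its remaining condition, in the form used in the original proof, is that $f$ and $f'$ are bounded on a set that carries every $|Z(t)|$. With independent copies $Z_i$, the evaluation is
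$$V=Q(K)\prod_{i=1}^df(|Z_i(x_i)|),\qquad K_i=\mathbf 1_{Z_i(x_i)\ge0}.$$

This evaluation is calibrated exactly when $\sigma=\hat\sigma$. Sornwanee (2026, Lemma 4.3) rules this out for compact support or decreasing hazard rate, and conjectures that it is impossible in general. The conjecture is true.

**Proposition 4.1.** *No good tuple has $\sigma=\hat\sigma$.*

No choice of tuple reaches the dimension dependence of RSG, even if the tuple depends on $d$.

**Proposition 4.2.** *For every good tuple there are $t\in[\frac14,\frac34]$ and $\nu>0$ such that, for every $d$, ESG at $x=(t,\dots,t)$ satisfies*
$$M_0(x)\ge(1+\nu)^d,\qquad M_1(x)\ge\frac{3d\,(1+\nu)^{d-1}}{256\,\nu}\ge\frac{3d(d-1)}{256}.$$

### 4.2 Optimality of the Race Stochastic Gradient

The next theorem applies to all regular evaluations. They may be uncalibrated, use negative weights, or depend nonlinearly on the oracle's answer.

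**Theorem 4.3.** *For all $\alpha,\beta\in(0,\frac12]$ there are $d_0$ and $\varepsilon_0>0$ with the following property. Let $d\ge d_0$ and $x^0\in[\alpha,1-\alpha]^d$, and put*
$$\mathcal N=\{x:\|x-x^0\|_\infty<d^{-1/4}\}.$$
*Every regular single-queried evaluation satisfies:*

1. *$M_1(x^0)\ge d-1/\alpha$.*
2. *If $\varepsilon\in(0,1]$ and $M_0\le1+\varepsilon$ on $\mathcal N$, then $\sup_{\mathcal N}M_1\ge(1-\beta)\,C_\varepsilon d$.*
3. *If in addition $\varepsilon\le\varepsilon_0$, then $\sup_{\mathcal N}M_1\ge(1-\beta)\,2C_\varepsilon d$.*

Combining this with Theorem 3.4 determines the optimal trade-off when the value estimator is nearly as accurate as plain Monte Carlo.

**Corollary 4.4.** *Let $M^*(d,\varepsilon)$ be the infimum of $\sup_xM_1(x)$ over regular single-queried evaluations with $\sup_xM_0(x)\le1+\varepsilon$. As $d\to\infty$ and $\varepsilon\to0$, at any relative rate,*
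$$M^*(d,\varepsilon)=(1+o(1))\,\frac{d}{2\varepsilon}.$$

The proof is geometric. A fixed seed divides the state space into regions on which the key is constant. Unbiasedness forces these regions to be small in a Gaussian measure around $x^0$. Bounding the boundary of each region separately gives part 2. When $\varepsilon$ is small, the regions must also fill almost all of the space. This increases their total boundary by a factor $\sqrt2$, and hence $M_1$ by a factor $2$.

## 5. Descent Along One Sample Path

Line searches and sample-average methods compare several states under a common seed. For RSG, such comparisons are stable with a constant that does not depend on the dimension.

**Corollary 5.1.** *For the Bernoulli family, put $\vartheta(x)=(2\arcsin\sqrt{x_i})_{i\le d}$. If $|Q|\le1$, then*
$$\mathbb E\big(V(x)-V(x')\big)^2\le2C_\varepsilon\,|\vartheta(x)-\vartheta(x')|^2.$$

*Proof.* In the coordinates $\vartheta$, the matrix $F$ is the identity. By (2), each unit directional derivative has second moment at most $2C_\varepsilon$. Integrate along the segment and apply Minkowski's inequality. ∎

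**Proposition 5.2.** *One path of (1) and its gradient can be simulated exactly at $n$ adaptively chosen states using $n$ oracle queries. In expectation, the simulation uses $O(n^2)$ samples from the family and $O(n^3)$ evaluations of probabilities or scores.*

*Proof.* View the seed as a unit-intensity Poisson process on $\mathcal Y\times(0,\infty)$. Evaluating at $x$ amounts to growing the region $\{(y,u):u\le t\,p_x(y)\}$, which has measure $t$, until it holds two points. Let $D_k$ be the union of the regions obtained at the first $k$ states $x^1,\dots,x^k$. Store these states, their times $S_2$, and the at most $2k$ points in $D_k$.

By memorylessness, given the history, the process outside $D_k$ is a fresh Poisson process. At the next state $x$, propose points $(Y,t\,p_x(Y))$, where the times $t$ have independent $\mathrm{Exp}(1)$ increments and the labels are drawn from $p_x$. Discard proposals in $D_k$, merge the others with the stored points, and stop at the second ringing time. Each proposal costs $O(k+1)$ evaluations.

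A step explores no more new measure than is needed to find two fresh points. Hence $\mathbb ES_2(x^k)\le\mathbb E|D_k|\le2k$. By optional stopping, step $k$ makes at most $2k+1$ proposals in expectation. Summing over $k$ gives the claim. ∎

## 6. Conclusion

Weighting the winner of a Poisson race by its margin gives a continuous, calibrated, single-queried evaluation for any smooth positive family on a finite set. On the hypercube, it reduces the gradient second moment from exponential to linear in $d$. Its trade-off between value and gradient has the optimal order, and the optimal leading constant as $\varepsilon\to0$.

Two questions remain. For fixed $\varepsilon$, we locate the best constant only between $C_\varepsilon$ and $2C_\varepsilon$. We also do not know whether bounded $M_0$ and $M_1=O(d)$ can be achieved in polynomial time from a short seed, without storing earlier evaluations.

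## References

- Bakry, D. and Ledoux, M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- Buchbinder, N., Naor, J., and Schwartz, R. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- Foerster, J., Farquhar, G., Al-Shedivat, M., Rocktäschel, T., Xing, E., and Whiteson, S. DiCE: The infinitely differentiable Monte Carlo estimator. *ICML*, 2018.
- He, D. and Wu, L. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.
- Jang, E., Gu, S., and Poole, B. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.
- Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
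- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- Maddison, C. J., Mnih, A., and Teh, Y. W. The Concrete distribution: A continuous relaxation of discrete random variables. *ICLR*, 2017.
- Maddison, C. J., Tarlow, D., and Minka, T. A* sampling. *NeurIPS*, 2014.
- Milman, E. and Neeman, J. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 2022. arXiv:1805.10961.
- Modica, L. and Mortola, S. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B*, 1977.
- Novaga, M. and Song, L. Asymptotic isoperimetry for parallelohedra. arXiv:2611.34898, 2026.
- Rubinstein, R. Y. and Shapiro, A. *Discrete Event Systems*. Wiley, 1993.
- Sornwanee, T. Unbiased single-queried gradient for combinatorial objective. arXiv:2602.05119, 2026.
- Vukojevic, M., Nielsen, E., Lachi, V., Passerini, A., and Iacca, G. Evolutionary one-step generators: Fast and diverse sampling for discrete design. arXiv:2610.08367, 2026.
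- Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

# Appendix

## A. Deferred Proofs

### A.1 Proof of Theorem 3.4

Write $\phi=\phi_\varepsilon$. For $\Delta\sim\mathrm{Exp}(1)$, direct integration and $1+2\lambda=1/\varepsilon$ give
$$\mathbb E\phi(\Delta)=\mathbb E\phi'(\Delta)=1,\qquad \mathbb E\phi(\Delta)^2=\frac{2(1+\lambda)}{1+2\lambda}=1+\varepsilon,\qquad \mathbb E\phi'(\Delta)^2=\frac{(1+\lambda)^2}{1+2\lambda}=C_\varepsilon.\tag{3}$$

*Paths.* Only the clocks in $\mathcal Y\times\{1,2\}$ can ring first or second. Their logarithmic ringing times $\ell_{(y,j)}(x)=\log T_{y,j}-\log p_x(y)$ are finitely many $C^1$ functions. Since $\phi(0)=0$, we have at every $x$, including ties,
$$V(x;Q)=\sum_yQ(y)\,\phi\Big(\big(\min_{c\ne(y,1)}\ell_c(x)-\ell_{(y,1)}(x)\big)_+\Big).$$
The right side is locally Lipschitz.

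*Law at a fixed state.* The clocks with label $y$ ring as a Poisson process of rate $p_x(y)$. Their superposition has rate $1$, with independent labels of law $p_x$ that are independent of the times. Thus $K$, $K'$ and $(S_1,S_2)$ are independent, and $K,K'\sim p_x$. The ratio $S_1/S_2$ is uniform on $(0,1)$, so $\Delta\sim\mathrm{Exp}(1)$.

Almost surely the numbers $\ell_c(x)$ are distinct, so their order is constant near $x$. Therefore
$$\nabla V=Q(K)\,\phi'(\Delta)\,[s_x(K)-s_x(K')].$$

*Moments.* Independence, (3), and $\mathbb Es_x(K')=0$ give
$$\mathbb EV=v,\qquad \mathbb E\nabla V=\mathbb E[Q(K)s_x(K)]=\nabla v.$$
They also give both second-moment formulas, since the cross terms in (2) vanish. For the Bernoulli family, $\mathbb E\|s_x(K)\|_x^2=d$, and both suprema are attained at $Q\equiv1$. ∎

### A.2 Deferred Proofs from Section 4.1

We begin with a reduction that is also used for Theorem 4.3.

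**Lemma A.1.** *Let $V$ be regular. Put $Q_y=2\cdot\mathbf 1_{\{y\}}-1$, and define*
$$w_y=\tfrac12\big(V(\cdot;Q_y)-V(\cdot;-1)\big),\qquad W=\tfrac12\big(V(\cdot;1)-V(\cdot;-1)\big).$$
*Then, for every $x$,*
$$\mathbb Ew_y=p_x(y),\quad \mathbb E\nabla w_y=\nabla p_x(y),\quad \mathbb EW^2\le M_0(x),\quad \mathbb E\|\nabla W\|_x^2\le M_1(x).$$
*Almost surely, $\sum_yw_y\equiv W$ and $w_yw_{y'}\equiv0$ for $y\ne y'$. Wherever all the $w_y$ are differentiable, at most one has a nonzero gradient.*

*Proof.* The displayed relations follow from unbiasedness and convexity. For fixed $x$, the single-query form gives $w_y=W\mathbf 1_{K=y}$ almost surely. The two pathwise identities therefore hold at all rational $x$, and by continuity everywhere.

If $w_y(x)\ne0$, the other functions vanish near $x$. If all of them vanish at $x$, then $w_yw_{y'}\equiv0$ gives $\langle\nabla w_y,a\rangle\langle\nabla w_{y'},a\rangle=0$ for every vector $a$. One of the two gradients is therefore zero. ∎

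Throughout, $\Psi(s)$ equals $0$ for $s\le0$, $2s-s^2$ for $0\le s\le1$, and $1$ for $s\ge1$. It satisfies
$$\Psi(s)\ge2s-s^2,\qquad |\Psi(s)-s|\le|1-s|,\qquad |\Psi'(s)|\le2|1-s|\mathbf 1_{s>0}\quad(s\neq0).\tag{4}$$

**Proof of Proposition 4.1.** Suppose that $\sigma=\hat\sigma$, and put $g=\mathbf 1_{(0,\infty)}-f$. Then $g$ vanishes on $(-\infty,0]$ and $g(0+)=1$. Moreover, $\mathbb Eg(z+\xi)=0$ for every $z$ in the interior of the support.

If the support is $[-C,C]$, take $z$ close to $-C$. Then $g(z+\xi)$ is nonnegative, and it is positive with positive probability. This is the contradiction found by Sornwanee (2026).

Otherwise the support is $\mathbb R$. Then $\sigma$ has a positive density, $g$ is bounded, and $g*\sigma'=0$. The Fourier transform of $\sigma'$ has no zero on some interval $[-a,a]$. By Wiener's local inversion lemma, there is $l\in L^1$ such that the transform of $l*\sigma'$ equals $1$ on $[-a,a]$. Every Schwartz function $k$ with spectrum in $[-a,a]$ then satisfies $k=k*l*\sigma'$. Hence $g*k=0$.

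Fix a Schwartz function $k_0$ with spectrum in $[-a/2,a/2]$ and $k_0(0)\ne0$. Taking $k(u)=e^{i\theta u}k_0(u)$ gives
$$\int_0^\infty g(u)k_0(-u)e^{-i\theta u}\,du=0\qquad(|\theta|\le a/2).$$
As a function of $\theta$, this integral is holomorphic in the lower half-plane and continuous on its closure. It vanishes on a boundary interval, so it vanishes identically by Schwarz reflection. Thus $g(u)k_0(-u)=0$ almost everywhere, which contradicts $g(0+)=1$. ∎

**Proof of Proposition 4.2.** In one dimension, Lemma A.1 applies with $w_1=f(Z(t))$, $w_0=f(-Z(t))$ and $W=f(|Z(t)|)$. Put $\nu(t)=\operatorname{Var}W$ and $e(t)=\mathbb E(W')^2$. Both are finite. Since $\mathbb E|W'|=\mathbb E|w_0'|+\mathbb E|w_1'|\ge2$, we have $e(t)\ge4$.

We claim that $\nu(t)e(t)\ge1/16$ for some $t\in[\frac14,\frac34]$. This is immediate if $\nu\ge1/64$ at an endpoint. Otherwise, (4) gives $|\mathbb E\Psi(w_1(t))-t|\le\sqrt{\nu(t)}<1/8$ at both endpoints. Absolute continuity, (4) and Cauchy–Schwarz then yield
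$$\tfrac14<\mathbb E\Psi(w_1(\tfrac34))-\mathbb E\Psi(w_1(\tfrac14))\le\int_{1/4}^{3/4}2\sqrt{\nu(t)e(t)}\,dt.$$
This proves the claim.

Fix such a $t$ and take $Q\equiv1$. By independence of the coordinates, $\mathbb EV^2=(1+\nu)^d$ and
$$\mathbb E\|\nabla V\|_x^2=d\,t(1-t)\,e(t)\,(1+\nu)^{d-1}.$$
The proposition follows from $t(1-t)\ge3/16$ and $(1+\nu)^{d-1}\ge(d-1)\nu$. ∎

### A.3 Proof of Theorem 4.3

Take $w_y$ and $W$ from Lemma A.1. Put
$$\varsigma_i=\sqrt{x_i^0(1-x_i^0)},\qquad \chi(y)=\big((y_i-x_i^0)/\varsigma_i\big)_{i\le d}.$$

**Step 1: the pointwise bound.** We have $\|s_{x^0}(y)\|_{x^0}=|\chi(y)|$. Lemma A.1 gives
$$\sqrt{M_1(x^0)}\ge\sum_y\mathbb E\|\nabla w_y\|_{x^0}\ge\sum_y\|\nabla p_{x^0}(y)\|_{x^0}=\mathbb E_{p_{x^0}}|\chi|.$$
Under $p_{x^0}$, the $\chi_i$ are independent, with $\mathbb E\chi_i^2=1$ and $\chi_i^2\le1/\alpha$. By Hölder's inequality,
$$(\mathbb E|\chi|)^2\ge\frac{(\mathbb E|\chi|^2)^3}{\mathbb E|\chi|^4}\ge\frac{d^3}{d^2+d/\alpha}\ge d-\frac1\alpha.$$
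This proves part 1.

If $\varepsilon>1-\beta$, then $C_\varepsilon\le1+\beta^2/2$, and part 2 follows from part 1 for large $d$. From now on, assume $\varepsilon\le1-\beta$ and $\Gamma:=\sup_{\mathcal N}M_1/d<\infty$.

**Step 2: Gaussian localization.** Fix a large constant $\Lambda$. Set
$$B=\Lambda-\sqrt\Lambda-1,\qquad \tau=\Lambda/\sqrt d,\qquad \rho=d^{-1/4}.$$
Below, $o(1)$ refers to $d\to\infty$ with $\alpha$ and $\Lambda$ fixed. It is uniform in $x^0$, $\varepsilon$ and $V$. The map
$$X_i(z)=x_i^0+\varsigma_i\rho\tanh(\tau z_i/\rho)$$
is a diffeomorphism from $\mathbb R^d$ onto a box inside $\mathcal N$.

Let $Z$ be a standard Gaussian vector independent of $\omega$. Since $|X_i'|\le\varsigma_i\tau$ and $X_i(1-X_i)=(1+o(1))\varsigma_i^2$,
$$\mathbb E|\nabla(W\circ X)(Z)|^2\le(1+o(1))\Lambda^2\Gamma.\tag{5}$$

Given $Z$, draw $Y\sim p_{X(Z)}$. The pairs $(Z_i,Y_i)$ are independent, and $\mathbb E[\chi_i(Y)^2\mid Z]=1+o(1)$ uniformly in $Z$. Gaussian integration by parts gives
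$$\mathbb E[\chi_i(Y)Z_i]=\tau\,\mathbb E\operatorname{sech}^2(\tau Z_i/\rho)=(1+o(1))\tau.$$
Hence $\langle\chi(Y),Z\rangle/\sqrt d$ has mean $\Lambda+o(1)$ and variance at most $1+o(1)$. Also $|\chi(Y)|^2/d\to1$ in probability, because $\chi_i^2\le1/\alpha$.

Put $e_y=\chi(y)/|\chi(y)|$ and $\zeta_y(z)=\min\{1,(\langle e_y,z\rangle-B)_+\}$. For large $d$, Chebyshev's inequality gives
$$\mathbb E\sum_yw_y(X(Z))\,\zeta_y(Z)=\mathbb E\zeta_Y(Z)\ge1-2/\Lambda.\tag{6}$$

**Step 3: from moments to total variation.** Put $c=(1+\varepsilon)/(1-\varepsilon)$, and define
$$h_y(z)=\Psi\big(w_y(X(z))/c\big)\,\zeta_y(z),\qquad T=\mathbb E\sum_y|\nabla h_y(Z)|.$$
The functions $h_y$ are continuous, weakly differentiable and $[0,1]$-valued. Their positivity sets are disjoint, and $h_y$ vanishes outside $\{\langle e_y,z\rangle>B\}$. By Fubini's theorem, almost every path of $w_y$ is differentiable almost everywhere, and its classical and weak gradients agree almost everywhere.

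By (4), (6) and $\sum_yw_y^2=W^2$,
$$\mathbb E\sum_yh_y(Z)\ge\frac2c\Big(1-\frac2\Lambda\Big)-\frac{1+\varepsilon}{c^2}\ge1-\varepsilon-\frac4\Lambda.\tag{7}$$
The chain rule and (4) give, almost everywhere,
$$\sum_y|\nabla h_y|\le\frac2{c^2}\,|c-W\circ X|\,|\nabla(W\circ X)|+1.$$
On $\mathcal N$ we have $\mathbb E(c-W)^2\le(c-1)^2+\varepsilon=\varepsilon c^2$. Cauchy–Schwarz and (5) therefore imply
$$T\le(1+o(1))\,(1-\varepsilon)\,\Lambda\sqrt{\Gamma/C_\varepsilon}+1.\tag{8}$$

**Step 4: proof of part 2.** Let $\gamma$ be the standard Gaussian measure. Integration by parts gives
$$\int|\nabla h_y|\,d\gamma\ge\int\langle e_y,\nabla h_y\rangle\,d\gamma=\int\langle e_y,z\rangle h_y\,d\gamma\ge B\int h_y\,d\gamma.$$
Sum over $y$ and use (7), (8) and $1-\varepsilon\ge\beta$. This yields
$$(1+o(1))\sqrt{\Gamma/C_\varepsilon}\ge\frac B\Lambda-\frac5{\Lambda\beta}.$$
The right side tends to $1$ as $\Lambda\to\infty$. Choosing $\Lambda$ and then $d_0$ large proves part 2.

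**Step 5: proof of part 3.** Take $\delta$ and $B_0$ from Lemma B.3 with parameter $\beta/4$, and take $\Lambda$ so large that $B\ge B_0$. Let $t$ be uniform on $(0,1)$ and independent of $\omega$.

The sets $A_y=\{h_y>t\}$ are disjoint, and each has Gaussian measure at most $e^{-B^2/2}$. By (7), their union misses a set of expected measure at most $\varepsilon+4/\Lambda$. By Markov's inequality, Lemma B.3 applies to them with probability at least $1-(\varepsilon+4/\Lambda)/\delta$. Writing $\operatorname{Per}$ for Gaussian perimeter, the coarea formula gives
$$T=\mathbb E\sum_y\operatorname{Per}(A_y)\ge\Big(1-\frac{\varepsilon+4/\Lambda}{\delta}\Big)\Big(1-\frac\beta4\Big)\sqrt2\,B.$$
Choose $\varepsilon_0$ small, $\Lambda$ large, and then $d_0$ large. Comparison with (8) gives $\sqrt{\Gamma/C_\varepsilon}\ge(1-\beta/2)\sqrt2$. Squaring proves part 3. ∎

## B. Technical Lemmas

Let $\Phi$ be the standard normal distribution function, and put $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave, subadditive, and symmetric about $1/2$. It satisfies
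$$II''=-1,\qquad u(1-u)\le2I(u)\le1,\qquad I(u)/u\uparrow\infty\ \text{ as }u\downarrow0.$$
For measurable $h:\mathbb R^n\to[0,1]$, the Neyman–Pearson lemma gives
$$\Big|\int z\,h\,d\gamma\Big|\le I\Big(\int h\,d\gamma\Big).\tag{9}$$
When $0<\int h\,d\gamma<1$, equality holds only for indicators of half-spaces. Let $\mu_q$ be the expected maximum of $q$ independent standard Gaussians, so that $\mu_q\sim\sqrt{2\log q}$.

We use the following published result.

**Gaussian multi-bubble theorem (Milman and Neeman, 2022).** *Let $\Omega_1,\dots,\Omega_k$ partition $\mathbb R^n$ up to null sets, with positive Gaussian measures and $2\le k\le n+1$. There is $c\in\mathbb R^k$ such that the sets*
$$\Omega_y^*=\{z\in\mathbb R^k:z_y+c_y=\max_j(z_j+c_j)\}$$
*have the same Gaussian measures, and $\sum_y\operatorname{Per}(\Omega_y)\ge\sum_y\operatorname{Per}(\Omega_y^*)$.*

The inequality holds without the restriction $k\le n+1$, because multiplying all cells by a Euclidean factor preserves their measures and perimeters.

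**Lemma B.1.** *Let $(\Omega_y)$ be a finite partition of $\mathbb R^n$ up to null sets, and let $q\ge2$ be an integer. Suppose that $0\le\pi_y\le\gamma(\Omega_y)$, that $\Theta=\sum_y\pi_y>0$, and that $\pi_y\le\Theta/q$ for all $y$. Then*
$$\sum_y\operatorname{Per}(\Omega_y)\ge\sqrt2\,\Theta\mu_q.$$

*Proof.* Discard null cells and pass to the cells $\Omega_y^*$. Let $J$ be the label of the cell containing a standard Gaussian vector $Z$. On each face of $\Omega_y^*$, the inner unit normal has $y$-th coordinate $1/\sqrt2$. The divergence theorem therefore gives
$$\sum_y\operatorname{Per}(\Omega_y^*)=\sqrt2\,\mathbb EZ_J.$$
If a random label $J'$ has the same law as $J$, then $Z_{J'}+c_{J'}\le Z_J+c_J$ implies $\mathbb EZ_{J'}\le\mathbb EZ_J$.

The vector $q\pi/\Theta$ has entries in $[0,1]$ that sum to $q$. It is therefore the vector of inclusion probabilities of a random $q$-element set, which we take independent of $Z$. With probability $\Theta$, let $J'$ maximize $Z_y$ over this set. Otherwise, draw $J'$ independently of $Z$, with probabilities proportional to $\gamma(\Omega_y)-\pi_y$. Then $J'$ has the law of $J$, and $\mathbb EZ_{J'}=\Theta\mu_q$. ∎

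**Lemma B.2.** *For each $\eta\in(0,\frac13]$ there is $c(\eta)>0$, independent of $n$, such that any three disjoint Borel sets $A_1,A_2,A_3\subseteq\mathbb R^n$ of Gaussian measure at least $\eta$ satisfy*
$$\sum_{j=1}^3\Big[I(\gamma(A_j))-\Big|\int_{A_j}z\,d\gamma\Big|\Big]\ge c(\eta).$$

*Proof.* We may assume $n\ge3$. Condition the three indicators on the projection onto a three-dimensional subspace that contains the vectors $\int_{A_j}z\,d\gamma$. This produces functions $h_j\ge0$ on $\mathbb R^3$ with $\sum_jh_j\le1$, and with the same masses and first moments.

The set of such triples with masses at least $\eta$ is weakly compact in $L^2(\gamma)^3$. The displayed functional is weakly continuous, and it is nonnegative by (9). If its minimum were zero, there would be three half-spaces that are pairwise disjoint up to null sets. Their normals would be pairwise opposite, which is impossible. ∎

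**Lemma B.3.** *For each $\beta\in(0,1)$ there are $\delta>0$ and $B_0$ with the following property in every dimension. Let $B\ge B_0$, and let $A_1,\dots,A_N$ be disjoint Borel sets with*
$$\gamma(A_y)\le e^{-B^2/2},\qquad \gamma\Big(\bigcup_yA_y\Big)\ge1-\delta.$$
*Then $P:=\sum_y\operatorname{Per}(A_y)\ge(1-\beta)\sqrt2\,B$.*

Adding the uncovered set as one more cell could double the sum of perimeters, so Lemma B.1 does not suffice directly. We instead smooth the sets at a scale where mostly only two of them meet, and then round to a partition.

*Proof.* Discard null sets, and assume $B\ge1$ and $P\le2B$. Fix a small $\kappa\in(0,1/12)$, and put $\theta=(1+\kappa)/(1-2\kappa)^2$. Choose $\eta\le1/3$, then $L$, then $\delta\le\kappa$, so that
$$\frac{2\eta}{\kappa I(\eta)}\le\kappa^3,\qquad L=\frac1{\kappa^3c(\eta)},\qquad \theta I(\delta)+\frac{2\delta}{\kappa^3}\le\kappa^2e^{-L}.\tag{10}$$
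These constants depend only on $\kappa$.

**Step 1: choosing a scale.** For $r\in(0,1)$ and a standard Gaussian vector $G$, set
$$u_y^r(z)=\mathbb P\big(\sqrt{1-r^2}\,z+rG\in A_y\big),\qquad b_y^r(z)=\mathbb E\big[G\,\mathbf 1_{A_y}(\sqrt{1-r^2}\,z+rG)\big].$$
Thus $u_y^r$ is the Ornstein–Uhlenbeck evolution of $\mathbf 1_{A_y}$ at time $-\frac12\log(1-r^2)$. We have
$$\nabla u_y^r=\frac{\sqrt{1-r^2}}r\,b_y^r,\qquad |b_y^r|\le I(u_y^r),\qquad \int|b_y^r|\,d\gamma\le r\operatorname{Per}(A_y).\tag{11}$$
The second relation is (9). The third is the standard gradient contraction $\int|\nabla u_y^r|\,d\gamma\le\sqrt{1-r^2}\operatorname{Per}(A_y)$.

Put $H(r)=\sum_y\int I(u_y^r)\,d\gamma$. Differentiating along the semigroup, integrating by parts, and using $II''=-1$ gives
$$rH'(r)=\sum_y\int\frac{|b_y^r|^2}{I(u_y^r)}\,d\gamma.$$
These operations are justified because $u_y^r$ has bounded spatial derivatives and $I'(u_y^r)=-\Phi^{-1}(u_y^r)$ is Lipschitz by (11), both locally uniformly in $r$.

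By (11), $H'\le P$. Since $H(0+)=0$, it follows that
$$H(r)\le rP.\tag{12}$$
Also by (11),
$$R(r):=\sum_y\int\big(I(u_y^r)-|b_y^r|\big)\,d\gamma\le H-rH'=-r^2\,(H/r)'.$$
Let $r_1=\kappa/B$ and $r_0=e^{-L}r_1$. Then
$$\int_{r_0}^{r_1}\frac{R(r)}r\,\frac{dr}r\le\frac{H(r_0)}{r_0}\le P.$$
Hence some $r\in[r_0,r_1]$ satisfies $R(r)\le rP/L$. Fix this $r$ and drop the superscript. Put $u_0=1-\sum_{y\ge1}u_y$, so that $\int u_0\,d\gamma\le\delta$.

**Step 2: two sets dominate at most points.** Call $z$ *bad* if the two largest of $u_1(z),\dots,u_N(z)$ sum to less than $1-\kappa$. At a bad point, at least one of the following occurs.

- We have $u_0>\kappa/2$. This event has measure at most $2\delta/\kappa$.
- Three of $u_1,\dots,u_N$ are at least $\eta$. Apply Lemma B.2 to the sets $\{g:\sqrt{1-r^2}\,z+rg\in A_y\}$. It shows that this event has measure at most $R(r)/c(\eta)\le\kappa^3rP$.
- Those of $u_1,\dots,u_N$ that are below $\eta$ sum to more than $\kappa/2$. Then $\sum_{y\ge1}I(u_y)\ge\kappa I(\eta)/(2\eta)$. By (10) and (12), this event has measure at most $\kappa^3rP$.

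Consequently,
$$\gamma(\text{bad})\le2\delta/\kappa+2\kappa^3rP.\tag{13}$$

**Step 3: rounding.** Set $a_0=\kappa$, and $a_y=(u_y-\kappa)_+$ for $y\ge1$. Their sum $m=\sum_{y\ge0}a_y$ lies in $[\kappa,1]$. With independent $\xi_y\sim\mathrm{Exp}(1)$, define
$$\Omega_y=\{z:a_y(z)/\xi_y>a_j(z)/\xi_j\text{ for all }j\ne y\},\qquad 0\le y\le N.$$
Almost surely these sets form a partition up to null sets, and $\mathbb P(z\in\Omega_y)=a_y(z)/m(z)$.

Let $t_y=\min_{j\ne y}\xi_j/a_j$. Then $\Omega_y=\{e^{-a_yt_y}<e^{-\xi_y}\}$. The function $e^{-a_yt_y}$ is locally Lipschitz. For $y=0$, this follows because $s\mapsto e^{-\kappa/s}$ is Lipschitz on $[0,\infty)$. The level $e^{-\xi_y}$ is uniform and independent of this function, so the coarea formula gives
$$\mathbb E\operatorname{Per}(\Omega_y)=\int\mathbb E|\nabla e^{-a_yt_y}|\,d\gamma.$$

At a fixed $z$, the minimum is attained at $j$ with value $t$ with density $a_je^{-(m-a_y)t}$. In that case $\nabla(a_yt_y)=t(\nabla a_y-a_y\nabla a_j/a_j)$. Since $\int_0^\infty te^{-mt}dt=m^{-2}$,
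$$\mathbb E\sum_y\operatorname{Per}(\Omega_y)\le\int\sum_y\sum_{j\ne y}\frac{|a_j\nabla a_y-a_y\nabla a_j|}{m^2}\,d\gamma\le\int\frac2{m^2}\sum_{y\ge1}(m-a_y)|\nabla a_y|\,d\gamma.\tag{14}$$

Call $y\ge1$ *active* at $z$ if $u_y(z)>\kappa$. Almost everywhere, only active labels contribute to the last sum, and they satisfy $|\nabla a_y|\le I(u_y)/r$. There are at most $1/\kappa$ active labels, so the last integrand is at most $1/(\kappa^2r)$.

At a point that is not bad, at most two labels are active. There we have $m\ge1-2\kappa$ and $\sum_{y\text{ active}}(m-a_y)\le1+\kappa$. Symmetry and subadditivity of $I$ give $2I(u_y)\le\sum_{j\ge0}I(u_j)$. The integrand is then at most $(\theta/r)\sum_{j\ge0}I(u_j)$.

By Jensen's inequality, $\int I(u_0)\,d\gamma\le I(\delta)$. Combining (10) and (12)–(14) with $r\ge r_0$, we obtain
$$\mathbb E\sum_y\operatorname{Per}(\Omega_y)\le\theta P+\frac{\theta I(\delta)}r+\frac{2\delta}{\kappa^3r}+2\kappa P\le(\theta+2\kappa)P+\kappa B.\tag{15}$$

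**Step 4: the rounded partition has large perimeter.** Put $\pi_0=0$, $\pi_y=\gamma(A_y\cap\Omega_y)$ for $y\ge1$, and $\Theta=\sum_y\pi_y$. Let $r'\le r$ correspond to half the Ornstein–Uhlenbeck time of $r$. Self-adjointness of the semigroup and (12) give
$$\sum_{y\ge1}\int_{A_y}(1-u_y)\,d\gamma=\sum_{y\ge1}\int u_y^{r'}(1-u_y^{r'})\,d\gamma\le2H(r')\le2rP\le4\kappa.$$
Since $a_y/m\ge u_y-\kappa$, it follows that
$$\mathbb E\Theta\ge1-\delta-5\kappa\ge1-6\kappa.$$

Let $q=\lfloor e^{B^2/2}/2\rfloor$, and take $B_0$ so large that $q\ge2$. If $\Theta\ge1/2$, then $\pi_y\le e^{-B^2/2}\le\Theta/q$, and Lemma B.1 applies. In all cases, therefore,
$$\sum_y\operatorname{Per}(\Omega_y)\ge\sqrt2\,(2\Theta-1)\mu_q.$$
Taking expectations and using (15) gives
$$(\theta+2\kappa)P+\kappa B\ge\sqrt2\,(1-12\kappa)\,\mu_q.$$
Finally, $\theta\to1$ as $\kappa\to0$, and $\mu_q/B\to1$ as $B\to\infty$. Choosing $\kappa$ small and then $B_0$ large proves the lemma. ∎
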